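\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\las}{\operatorname{las}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The maximum $k$-colorable subgraph problem and the limits of semidefinite bounds on the chromatic number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum $k$-colorable subgraph (M$k$CS) problem asks how many vertices of a graph can be properly colored with $k$ colors. Each relaxation of this problem yields a lower bound on the chromatic number. We determine the bound that comes from level $t$ of the Lasserre (sum-of-squares) hierarchy, for every graph, up to a factor that depends only on $t$. It is within a factor $O(t^8)$ of the level-$t$ bound on the \emph{fractional} chromatic number, and a factor polynomial in $t$ is necessary. Consequently, every fixed level gives a bounded value on the Kneser graphs $K(3d,d)$, whose chromatic number is $d+2$. The proof converts solutions of the stable set relaxation into solutions of the coloring relaxation in which each vertex has exactly one color, with no loss in the level.

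We also show that level $\Omega(g/\log^2 n)$ is needed to rule out a $3$-coloring of any graph with $n$ vertices and odd girth $g$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the maximum $k$-colorable subgraph (M$k$CS) problem one colors as many vertices of a graph $G$ as possible with $k$ colors, so that adjacent vertices get different colors. We write $\alpha_k(G)$ for the optimal value and $n$ for the number of vertices. The problem connects two classical parameters: $\alpha_1(G)$ is the stability number, and the least $k$ with $\alpha_k(G)=n$ is the chromatic number $\chi(G)$.

Semidefinite programming (SDP) bounds for the M$k$CS problem go back to the generalized $\vartheta$-number of Narasimhan and Manber~\cite{NM}. Kuryatnikova, Sotirov and Vera~\cite{KSV} derived relaxations by vector and matrix lifting, and simplified them by exploiting the symmetry of the colors. These bounds were studied further in~\cite{SS,BS,CCOT}. Coutinho and Higino~\cite{CH} proved the conjecture from~\cite{KSV} that the matrix lifting bound dominates the generalized $\vartheta'$-number.

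An upper bound on $\alpha_k(G)$ that is smaller than $n$ certifies that $\chi(G)>k$. Gvozdenovi\'c and Laurent~\cite{GL1} applied this observation to level $t$ of the Lasserre hierarchy~\cite{Las} and obtained a lower bound on $\chi(G)$, which we denote by $\Psi_t(G)$. They also introduced a simpler bound $\psi_t(G)$ that involves a single color class. As $t$ grows, $\Psi_t(G)$ converges to $\chi(G)$, while $\psi_t(G)$ converges to the fractional chromatic number $\chi_f(G)$. The attraction of the M$k$CS approach is that it can go beyond $\chi_f(G)$, and computations for Kneser graphs confirm that it sometimes does~\cite{GL2}.

The experiments in~\cite{KSV} are less encouraging. For the Kneser graphs tested there, the SDP bounds almost always equal $k\alpha_1(G)$. For the Mycielski graph with chromatic number eight, the strongest relaxation certifies four colors. For the generalized Mycielski graph 1-Insertions\_4 and $k=3$, all bounds are trivial. This raises the question whether stronger relaxations of polynomial size can do substantially better, and in general how much they gain from modeling $k$ color classes rather than one.

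The closest earlier result is due to Kothari and Manohar~\cite{KM}. They start from a level-$t$ solution of the stable set relaxation in which every vertex has value at least $1/k_0$ and the smallest nontrivial eigenvalue of the moment matrix is $\lambda$. They obtain a solution of about half the level for coloring with $O(k_0t\log(n^{2t}/\lambda))$ colors. Their coloring relaxation is a weaker one, in which a vertex may have several colors, and they pose the version with unique colors as an open problem. Moreover, since $\chi\le(1+\ln n)\chi_f$, a bound with a factor $\log n$ cannot separate $\chi$ from $\chi_f$. Potechin and Xu~\cite{PX} later treated the random graph $G(n,1/2)$ directly. Other negative results on coloring use specially constructed graphs. They include integrality gaps~\cite{Tul,CZ} and the hardness of coloring $3$-colorable graphs with a constant number of colors, which was proved conditionally in~\cite{GS} and unconditionally in the recent preprint~\cite{OAI}.\\

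\noindent\textbf{Outline and main results}\medskip

Our main result, Theorem~\ref{thm:main}, answers the above question for the whole Lasserre hierarchy. For every graph $G$ and every $t\ge1$,
\[
\psi_t(G)\ \le\ \Psi_t(G)\ \le\ 10^7t^8\lceil\psi_t(G)\rceil .
\]
Thus, at each fixed level, the coloring relaxation is equivalent to the relaxation with one color class up to a constant factor, and it certifies only $O(\chi_f(G))$ colors. In particular, no fixed level proves Lov\'asz's theorem on the chromatic number of Kneser graphs, even approximately. The theorem also gives a reduction of the kind considered in~\cite{KM} for the relaxation with unique colors. This reduction needs no eigenvalue assumption, does not depend on $n$, and preserves the level.

Next, we show that the factor must grow polynomially with $t$. For infinitely many $t$, Theorem~\ref{thm:lower} provides a graph with $\Psi_t(G)\ge\frac17\sqrt t\,\chi_f(G)$.

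Finally, we consider graphs without short odd cycles. Theorem~\ref{thm:girth} states that $\Psi_t(G)\le3$ whenever $t\le cg/\ln^2n$, where $g$ is the odd girth of $G$ and $c>0$ is an absolute constant. This applies to generalized Mycielski graphs. It also shows that Schrijver graphs with chromatic number $\Omega(\log n/\log\log n)$ appear $3$-colorable up to polylogarithmic levels.

The relaxations are defined in Section~\ref{sec:form}. Section~\ref{sec:main} contains the proof of the main result and its consequences. The dependence on the level is studied in Section~\ref{sec:lower}, and graphs with large odd girth in Section~\ref{sec:girth}. Section~\ref{sec:concl} lists open questions.\medskip

\noindent\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$ and $(M)_s=M(M-1)\cdots(M-s+1)$. The all-ones vector is $\one$. For a matrix $W$ and a matrix $\beta$ of nonnegative integers of the same size, $W^\beta=\prod_{i,r}W_{ir}^{\beta_{ir}}$ is a monomial of degree $|\beta|$. All polynomials have real coefficients.

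\section{Problem formulation}\label{sec:form}

Let $G=(V,E)$ be a simple graph with $V=[n]$. The set $\cX_k$ of partial $k$-colorings consists of the matrices $X\in\R^{n\times k}$ on which the polynomials
\begin{equation}\label{eq:rel}
X_{ir}^2-X_{ir},\qquad X_{ir}X_{il}\quad(r\ne l),\qquad X_{ir}X_{jr}\quad(\{i,j\}\in E)
\end{equation}
vanish. These matrices are the incidence vectors of stable sets in the Cartesian product $K_k\Box G$.

A \emph{level-$t$ solution} with $k$ colors is a linear functional $L$ on the polynomials in $X$ of degree at most $2t$ such that
\begin{itemize}
\item $L(1)=1$, and $L(f^2)\ge0$ whenever $\deg f\le t$;
\item $L$ vanishes on all multiples, of degree at most $2t$, of the polynomials~\eqref{eq:rel}.
\end{itemize}
The Lasserre bound $\las^t_k(G)$ on $\alpha_k(G)$ is the maximum of $L(\sum_{i,r}X_{ir})$ over all level-$t$ solutions.

The monomials indexed by the stable sets of $K_k\Box G$ form a basis of the functions on $\cX_k$. Hence level-$t$ solutions are exactly the functionals given by signed measures $\mu$ on $\cX_k$ that have total mass one and satisfy $\int f^2d\mu\ge0$ for $\deg f\le t$. We call such measures \emph{$t$-positive}.

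\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(a)] Every function on $\cX_k$ that depends on $s$ rows is given by a polynomial of degree at most $s$.
\item[(b)] If $\mu_1,\dots,\mu_s$ are $t$-positive and $f$ has degree at most $t$ in each of $s$ matrix variables, then $\int f^2\,d(\mu_1\times\dots\times\mu_s)\ge0$.
\item[(c)] Let $L$ be a level-$t$ solution with $t\ge2$ and $L(X_{ir})>0$. Then $L'(f)=L(X_{ir}f)/L(X_{ir})$ is a level-$(t-1)$ solution. If $f$ is affine and $\{0,1\}$-valued on $\cX_k$, then $L(f)=0$ implies $L'(f)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
The possible values of a row are affinely independent, which gives (a). Part (b) holds because a Kronecker product of positive semidefinite matrices is positive semidefinite. For (c), use $X_{ir}f^2=(X_{ir}f)^2$ on $\cX_k$ and the Cauchy--Schwarz inequality $L(X_{ir}f)^2\le L(X_{ir}^2)L(f^2)$.
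\end{proof}

Taking square roots in (a), we see that a level-$t$ solution induces a probability distribution on any $t$ rows. In particular, level three dominates the strongest relaxation of~\cite{KSV}, including its boolean quadric polytope inequalities. Also, $L$ has value $n$ if and only if $L(\sum_rX_{ir})=1$ for all $i$. We then call $L$ \emph{complete}.

The two lower bounds on the chromatic number from~\cite{GL1} are
\begin{align*}
\Psi_t(G)&=\min\{k:\ \las^t_k(G)=n\},\\
\psi_t(G)&=\min\{1/p:\ \text{some level-$t$ solution with one color has }L(X_{i1})\ge p>0\text{ for all }i\}.
\end{align*}
In the second definition we may require $L(X_{i1})=p$, since deleting vertices independently with prescribed probabilities preserves $t$-positivity. Probability distributions on stable sets are $t$-positive, so $\psi_t(G)\le\chi_f(G)$. Restricting a complete solution to a random column shows that $\psi_t(G)\le\Psi_t(G)$.

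\section{From stable sets to colorings}\label{sec:main}

In this section we bound $\Psi_t(G)$ in terms of $\psi_t(G)$. In Section~\ref{sec:cont} we replace the binary variables by continuous ones, and in Section~\ref{sec:sym} we use the symmetry of the colors to restrict the squares that have to be checked. The solution is constructed in Section~\ref{sec:constr} and verified in Section~\ref{sec:pos}.

\subsection{Continuous variables}\label{sec:cont}

We interpret the entry $W_{ir}$ of a matrix variable $W\in\R^{n\times k}$ as the probability that vertex $i$ chooses color $r$.

\begin{lemma}\label{lem:cont}
Let $\Lambda$ be a linear functional on the polynomials in $W$ of degree at most $2t$ such that $\Lambda(1)=1$ and
\begin{align}
\Lambda\big((1-\textstyle\sum_rW_{ir})f\big)&=0&&\text{for }i\in V,\ \deg f\le2t-1,\label{eq:C1}\\
\Lambda(W_{ir}W_{jr}f)&=0&&\text{for }\{i,j\}\in E,\ r\in[k],\ \deg f\le2t-2,\label{eq:C2}\\
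\Lambda(uh^2)&\ge0&&\text{for }u=\textstyle\prod_{i\in S}W_{ir_i}W_{il_i},\ S\subseteq V,\ |S|+\deg h\le t,\label{eq:C3}
\end{align}
where $r_i,l_i\in[k]$ are arbitrary. Then there is a level-$t$ solution $L$ with $k$ colors such that $L((1-\sum_rX_{ir})f)=0$ for all $i$ and all $f$ of degree at most $2t-1$. In particular, $L$ is complete.
\end{lemma}
\begin{proof}
Let $\bar f$ be the reduction of $f$ by the first two families in~\eqref{eq:rel}. It is affine in each row, and $\deg\bar f\le\deg f$. Put $L(f)=\Lambda(\bar f(W))$. A multiple of $X_{ir}X_{jr}$ or of $1-\sum_rX_{ir}$ reduces to a multiple of the same polynomial. Therefore all linear conditions on $L$ follow from~\eqref{eq:C1} and~\eqref{eq:C2}.

It remains to show that $L(f^2)\ge0$ when $f=\bar f$ has degree at most $t$. Suppose that $W\ge0$ and $W\one=\one$. Let $X$ have independent rows, where row $i$ is the $r$-th unit vector with probability $W_{ir}$. Then $\overline{f^2}(W)=\Ex f(X)^2$. The variance of $f$ with respect to row $i$ is $\sum_{r<l}W_{ir}W_{il}(\partial_{ir}f-\partial_{il}f)^2$. Applying this to one row after another gives
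\[
\overline{f^2}(W)=\sum_{|S|\le t}\ \sum_{(r_i<l_i)_{i\in S}}\ \prod_{i\in S}W_{ir_i}W_{il_i}\cdot\Big(\prod_{i\in S}(\partial_{ir_i}-\partial_{il_i})f(W)\Big)^2 .
\]
Both sides are polynomials of degree at most $2t$, so they agree on the whole affine space $W\one=\one$. Their difference is thus a sum of polynomials of the form appearing in~\eqref{eq:C1}. Now~\eqref{eq:C3} gives $L(f^2)\ge0$.
\end{proof}

\subsection{Symmetry reduction on colors}\label{sec:sym}

We split the colors into groups of size $q$, which we call \emph{palettes}, and write $W=[W^1\ W^2\ \cdots\,]$ with $W^b\in\R^{n\times q}$. The \emph{power sums} are the polynomials $p_\beta=\sum_b(W^b)^\beta$ with $|\beta|\ge1$. The next lemma is a variant of a known principle for symmetric SDPs, see~\cite{RSST} and~\cite[Theorem~4.1]{Pot}.

\begin{lemma}\label{lem:sym}
Let $\Lambda$ be invariant under permutations of the palettes. Let $u$ and $S$ be as in~\eqref{eq:C3}, let $d=t-|S|$, and let $B_0$ be the set of palettes that occur in $u$. It suffices to verify~\eqref{eq:C3} for polynomials of the form
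\[
h=H\big((W^b)_{b\in B_0\cup B},\,(p_\beta)_\beta\big),
\]
where $B\cap B_0=\emptyset$, $|B|\le d$, and $H$ has degree at most $d$ when $p_\beta$ is given degree $|\beta|$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the group of permutations of the palettes outside $B_0$. Consider the matrix of the quadratic form $h\mapsto\Lambda(uh^2)$ in the basis of monomials of degree at most $d$. It commutes with $\Gamma$. If it has a negative eigenvalue, choose a monomial whose orthogonal projection $h$ onto the corresponding eigenspace is nonzero. Then $\Lambda(uh^2)<0$.

Let $B$ be the set of palettes outside $B_0$ that occur in this monomial. The projection commutes with $\Gamma$, so $h$ is symmetric in the palettes outside $B_0\cup B$. Symmetric polynomials in several vectors are generated, degree by degree, by their power sums. Here these power sums equal $p_\beta-\sum_{b\in B_0\cup B}(W^b)^\beta$. Hence $h$ has the stated form.
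\end{proof}

\subsection{The construction}\label{sec:constr}

From now on $q=\lceil\psi_t(G)\rceil$. We begin by showing that one palette can color half of the graph.

\begin{lemma}\label{lem:half}
There are a $t$-positive measure $\mu$ on $\cX_q$ and a number $\rho\ge\frac12$ such that $\int Y\one\,d\mu(Y)=\rho\one$.
\end{lemma}
\begin{proof}
Take a $t$-positive measure on $\cX_1$ in which every vertex has value $p=1/\psi_t(G)$, and let $x^1,\dots,x^q$ be distributed according to its $q$-fold product. Let $\mu$ be the distribution of the matrix $Y_{ir}=x^r_i\prod_{l<r}(1-x^l_i)$. Each entry of $Y$ is affine in each $x^l$, so $\mu$ is $t$-positive by Lemma~\ref{lem:basic}(b). Finally, $\rho=1-(1-p)^q\ge1-1/e$.
\end{proof}

We will multiply copies of $Y$ by random scalars, whose distribution is provided by the following lemma.

\begin{lemma}\label{lem:scale}
There is a probability measure $\nu$ on $[0,1]$ with mean at least $\frac13$ and the following properties. Let $g$ be a polynomial of degree at most $t$ with coefficients in a space with a positive semidefinite inner product, and let $\sigma_1,\dots,\sigma_s$ be independent with distribution $\nu$.
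\begin{itemize}
\item[(a)] If $g$ is univariate, then $\|g'(0)\|^2\le16t^4\,\Ex\|g(\sigma_1)\|^2$.
\item[(b)] If $g=g(\sigma_1,\dots,\sigma_s)$, then $\sum_{a=1}^s\Ex\big\|g-g|_{\sigma_a=0}\big\|^2\le3t\,\Ex\|g\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
By passing to an orthonormal basis modulo null vectors, we may assume that $g$ is real valued. Markov's inequality for polynomials gives $|g'(0)|\le2t^2\max_{[0,1]}|g|$. By the Hahn--Banach theorem there is a signed measure $\lambda$ on $[0,1]$ of total variation $\|\lambda\|\le2t^2$ such that $g'(0)=\int g\,d\lambda$ for all $g$ of degree at most $t$. Let $\nu$ be the average of $|\lambda|/\|\lambda\|$ and the point masses at $0$ and at $1$. The Cauchy--Schwarz inequality gives $g'(0)^2\le12t^4\int g^2d\nu$, which proves (a).

For univariate $g$ we have
\[
\operatorname{Var}g=\tfrac12\Ex\big(g(\sigma_1)-g(\sigma_2)\big)^2\ge\nu(\{0\})\,\Ex\big(g(\sigma_1)-g(0)\big)^2 .
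\]
So the left-hand side of (b) is at most $3\sum_a\Ex\operatorname{Var}_{\sigma_a}g$. Each component in the orthogonal (Hoeffding) decomposition of $g$ depends on at most $t$ variables. Hence $\sum_a\Ex\operatorname{Var}_{\sigma_a}g\le t\,\Ex g^2$.
\end{proof}

Put
\[
m=14t,\qquad N=m^2,\qquad M=9\cdot10^6t^8,\qquad k=(N+M)q .
\]
We call the elements $z=(c,s)$ of $Z=[m]^2$ \emph{positions}. The $m$ positions with first coordinate $c$ form \emph{cluster} $c$. Choose the following data independently:
\begin{itemize}
\item for each cluster $c$, a matrix $Y^c$ from $\mu$ and a scalar $\tau_c$ from $\nu$;
\item for each position $z$, a scalar $\sigma_z$ from $\nu$ and a uniformly random $q\times q$ permutation matrix $P_z$.
\end{itemize}
In the rest of this section $\Ex$ denotes integration against this signed product measure. Let $\Pi=\Ex P_z=\frac1q\one\one^\top$. Let $D^0$ be the $n\times q$ matrix with all entries $1/q$, and define
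\[
A^z=\tfrac1N\,\tau_c\,\sigma_z\,Y^cP_z\quad\text{for }z=(c,s),\qquad\qquad\Delta=D^0-\sum_{z\in Z}A^z\Pi .
\]
Each column of $A^z$ is supported on a stable set. The matrix $\Delta$ holds the probability that the matrices $A^z$ leave over. It is nonnegative, since
\begin{equation}\label{eq:Delta}
\Delta_{ir}=\frac1{qN}\sum_{z=(c,s)}\big(1-\tau_c\sigma_z(Y^c\one)_i\big).
\end{equation}

Let $\eps_1,\dots,\eps_M$ be commuting symbols with $\eps_a^2=0$, and write $\eps_I=\prod_{a\in I}\eps_a$. Define a linear functional $\cE$ by $\cE(\eps_I)=1/(M)_{|I|}$. Then
\begin{equation}\label{eq:eps}
\cE\Big(\big(1-\textstyle\sum_a\eps_a\big)\eps_I\Big)=\dfrac1{(M)_{|I|}}-\dfrac{M-|I|}{(M)_{|I|+1}}=0\qquad\text{for }|I|<M .
\end{equation}
Given a polynomial $f$ in $W$, substitute for the $N+M$ palettes the matrices
\begin{equation}\label{eq:list}
A^z\quad(z\in Z),\qquad\eps_a\Delta\quad(a\in[M])
\end{equation}
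in a uniformly random order. Average over the order, and then apply $\cE$ and $\Ex$. The result is $\Lambda(f)$.

Clearly $\Lambda(1)=1$, and $\Lambda$ is invariant under permutations of the palettes. For an edge $\{i,j\}$, the product of the entries $(i,r)$ and $(j,r)$ is zero in every matrix of~\eqref{eq:list}, so~\eqref{eq:C2} holds. Since $(\sum_zA^z+\Delta)\one=\one$, the substitution turns $1-\sum_rW_{ir}$ into $(1-\sum_a\eps_a)(\Delta\one)_i$. Thus~\eqref{eq:C1} follows from~\eqref{eq:eps}.

\begin{remark}
Informally, every vertex that is left over receives a color of its own, like the singletons in Kingman's paintbox~\cite{Kin}. There may be far more such vertices than colors. We show next that, after averaging over the data, squares of low degree do not detect this. The reason is that $\Delta$ enters only through first derivatives in each palette. By Lemma~\ref{lem:scale}, these derivatives are controlled by the values at the matrices $A^z$.
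\end{remark}

\subsection{Positivity}\label{sec:pos}

Fix $u,S,d,B_0,B,h$ and $H$ as in Lemma~\ref{lem:sym}. Note that $|B_0|+|B|\le2|S|+d\le2t$. We first rewrite $\Lambda(uh^2)$ in three steps.

\medskip\noindent\emph{The power sums.}
For $|\beta|\ge2$, the substitution turns $p_\beta$ into $\hat p_\beta=\sum_z(A^z)^\beta$. The power sums of degree one become the entries of $\sum_zA^z+(\sum_a\eps_a)\Delta$. By~\eqref{eq:eps} we may replace them by the entries $\hat p_\beta$ of
\begin{equation}\label{eq:lin}
\sum_zA^z+\Delta=D^0+\frac1N\sum_{z=(c,s)}\tau_c\sigma_zY^c(P_z-\Pi).
\end{equation}
The values $\hat p_\beta$ depend neither on the symbols $\eps_a$ nor on the order of~\eqref{eq:list}.

\medskip\noindent\emph{The palettes in $B_0$.}
Fix the members of~\eqref{eq:list} that these palettes receive. Let $Z_1\subseteq Z$ and $I\subseteq[M]$ be their indices. Suppose that $b\in B_0$ receives $\eps_a\Delta$. Then $u$ becomes zero unless it has degree one in $W^b$. In that case $u$ contains a factor $\eps_a\Delta_{ir}$ with $i\in S$. Since $\eps_a^2=0$, we may set the argument $W^b$ of $H$ to zero. We also expand $\Delta_{ir}$ by~\eqref{eq:Delta}.

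In this way $u$ becomes $\eps_I$ times a nonnegative combination of products $\omega$ with one factor for each palette in $B_0$. Each factor is a nonnegative function of $\tau_c$, $\sigma_z$, $P_z$ and the rows of $Y^c$ indexed by $S$, for a single position $z=(c,s)$. Fix one such $\omega$, and let $Z_0$ be the set of its positions. Then $Z_1\subseteq Z_0$ and $|Z_0|\le|B_0|$.

For functions of the data that are polynomial in $\tau,\sigma$ and have degree at most $d$ in each $Y^c$, define
\[
\langle f,g\rangle=\Ex[\omega fg],\qquad\|f\|^2=\langle f,f\rangle .
\]
This form is positive semidefinite, even for fixed $\tau,\sigma,P$. Indeed, $\sqrt\omega f$ then has degree at most $|S|+d=t$ in each $Y^c$ by Lemma~\ref{lem:basic}(a), and Lemma~\ref{lem:basic}(b) applies. We need two consequences. First, $\|\kappa f\|\le\max|\kappa|\cdot\|f\|$ if $\kappa$ depends only on $\sigma$. Second, if $\Ex'$ integrates out data on which $\omega$ does not depend, then
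\begin{equation}\label{eq:proj}
\|\Ex'f\|^2=\|f\|^2-\|f-\Ex'f\|^2\le\|f\|^2 .
\end{equation}

\medskip\noindent\emph{The palettes in $B$.}
After the above substitutions, $H$ is a polynomial $F$ in $(W^b)_{b\in B}$ whose coefficients depend on the data. An \emph{assignment} of $C\subseteq B$ is an injective map $\phi:C\to Z\setminus Z_1$. For $T\subseteq B\setminus C$, differentiate $F$ once with respect to each $W^b$, $b\in T$, in the direction $\Delta$. Then evaluate at $W^b=A^{\phi(b)}$ for $b\in C$ and $W^b=0$ for $b\in B\setminus C$. We denote the result by $F_T[\phi]$.

Suppose that the palettes in $C$ are filled according to $\phi$, and that each $b\in B\setminus C$ receives $\eps_{a(b)}\Delta$. Then $F$ becomes $\sum_{T\subseteq B\setminus C}\eps_{a(T)}F_T[\phi]$. With $M'=M-|I|$, there are $(M')_{|B|-|C|}$ choices for the indices $a(b)$, and $\cE(\eps_I\eps_{a(T)})=\cE(\eps_I)/(M')_{|T|}$. We conclude that $\Lambda(uh^2)$ is a nonnegative combination of sums of the form
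\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{C,T_1,T_2}\frac{(M')_{|B|-|C|}}{(M')_{|T_1|+|T_2|}}\ \sum_\phi\big\langle F_{T_1}[\phi],F_{T_2}[\phi]\big\rangle ,
\end{equation}
where $C,T_1,T_2$ are pairwise disjoint subsets of $B$ and $\phi$ runs over the assignments of $C$.

The terms with $T_1=T_2=\emptyset$ are nonnegative. The following lemma controls all other terms.

\begin{lemma}\label{lem:key}
For every assignment $\phi$ of $C$ and every $T\subseteq B\setminus C$,
\[
\|F_T[\phi]\|\le(66t^2)^{|T|}\sum_{\phi'}\|F_\emptyset[\phi']\| ,
\]
where $\phi'$ runs over the assignments of $C\cup T$ that extend $\phi$.
\end{lemma}
\begin{proof}
Put $D^c=\tau_cY^c\Pi$ for $c\in[m]$. Then $\Delta=D^0-\sum_c\kappa_cD^c$, where $\kappa_c=\frac1N\sum_s\sigma_{(c,s)}\in[0,\frac1m]$. For a map $\delta:T\to\{0,\dots,m\}$, define $F[\phi,\delta]$ in the same way as $F_T[\phi]$, but with direction $D^{\delta(b)}$ for $W^b$. Let $\gamma_0=1$ and $\gamma_c=1/m$ for $c\in[m]$. By multilinearity,
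\begin{equation}\label{eq:expand}
\|F_T[\phi]\|\le\sum_\delta\ \prod_{b\in T}\gamma_{\delta(b)}\cdot\|F[\phi,\delta]\| .
\end{equation}

Fix $b\in T$ and a map $\delta':T\setminus\{b\}\to\{0,\dots,m\}$. Let $f_c=F[\phi,\delta]$, where $\delta$ extends $\delta'$ by $b\mapsto c$. For $z\notin Z_1\cup\phi(C)$, let $g_z=F[\phi_z,\delta']$, where $\phi_z$ extends $\phi$ by $b\mapsto z$. We claim that
\begin{equation}\label{eq:step}
\sum_{c=0}^m\gamma_c\|f_c\|\le66t^2\sum_z\|g_z\| .
\end{equation}
Applying~\eqref{eq:step} in~\eqref{eq:expand} once for each element of $T$ proves the lemma.

The functions $f_c$ and $g_z$ have total degree at most $d$ in each of the three groups of variables $\tau$, $\sigma$ and $Y$. Call a position \emph{free} if it lies outside $Z_0\cup\phi(C)$. Call a cluster \emph{free} if all its positions are free and it is not a value of $\delta'$. Since $|Z_0|+|C|+|T|\le2t$, every cluster has at least $12t$ free positions, and there are at least $12t$ free clusters.

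\smallskip
\emph{The bound on $f_c$ for $c\ge1$.} Let $z$ be a free position of cluster $c$. The weight $\omega$ does not depend on the pairs $(\sigma_{z'},P_{z'})$ of the free positions $z'$ of this cluster. The function $f_c$ depends on them only through the values $\hat p_\beta$, and is therefore symmetric in these pairs. Lemma~\ref{lem:scale}(b) gives $\|f_c-f_c|_{\sigma_z=0}\|^2\le\frac{3t}{12t}\|f_c\|^2$, so
\[
\|f_c\|\le2\,\big\|f_c|_{\sigma_z=0}\big\| .
\]
The pair $(\sigma_z,P_z)$ enters $g_z$ in three ways: through $W^b=A^z$, through~\eqref{eq:lin}, and through terms of $\hat p_\beta$, $|\beta|\ge2$, that are divisible by $\sigma_z^2$. By the chain rule,
\[
\frac{\partial g_z}{\partial\sigma_z}\Big|_{\sigma_z=0}=\frac1N\Big(R_1(\tau_cY^cP_z)+R_2\big(\tau_cY^c(P_z-\Pi)\big)\Big).
\]
Here $R_1$ and $R_2$ are linear forms that do not depend on $P_z$, and $R_1(D^c)=f_c|_{\sigma_z=0}$. The average of this derivative over $P_z$ is $\frac1Nf_c|_{\sigma_z=0}$. Now~\eqref{eq:proj} and Lemma~\ref{lem:scale}(a) give $\|f_c\|\le8Nt^2\|g_z\|$. Averaging over the free positions of each cluster, we obtain
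\[
\sum_{c=1}^m\gamma_c\|f_c\|\le\frac{8Nt^2}{12t\,m}\sum_z\|g_z\|\le10t^2\sum_z\|g_z\| .
\]

\emph{The bound on $f_0$.} Let $z$ be a position of a free cluster $c$. The weight $\omega$ does not depend on the data of the free clusters, and $f_0$ is symmetric in these clusters. As above, $\|f_0\|\le2\,\|f_0|_{\tau_c=0}\|$. The chain rule now gives
\[
\frac{\partial g_z}{\partial\tau_c}\Big|_{\tau_c=0}=\frac1N\Big(R_1(\sigma_zY^cP_z)+\sum_{s\in[m]}R_2\big(\sigma_{(c,s)}Y^c(P_{(c,s)}-\Pi)\big)\Big),
\]
where the linear forms $R_1,R_2$ do not depend on any data of cluster $c$, and $R_1(D^0)=f_0|_{\tau_c=0}$. By Lemma~\ref{lem:half} we have $\Ex[Y^cP_z]=\rho D^0$. Integrating out the data of cluster $c$ therefore turns this derivative into $\frac1N\,\rho\,\Ex[\sigma_z]\,f_0|_{\tau_c=0}$. Since $\rho\,\Ex[\sigma_z]\ge\frac16$, inequality~\eqref{eq:proj} and Lemma~\ref{lem:scale}(a) give $\|f_0\|\le48Nt^2\|g_z\|$. There are at least $12t\,m$ such positions $z$, so $\|f_0\|\le56t^2\sum_z\|g_z\|$.

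Adding the two bounds proves~\eqref{eq:step}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every graph $G$ and every $t\ge1$,
\[
\psi_t(G)\le\Psi_t(G)\le10^7t^8\lceil\psi_t(G)\rceil\le10^7t^8\lceil\chi_f(G)\rceil .
\]
\end{theorem}
\begin{proof}
The first and last inequalities were noted in Section~\ref{sec:form}. Since $N+M\le10^7t^8$, by Lemmas~\ref{lem:cont} and~\ref{lem:sym} it remains to show that the sum $\Sigma$ in~\eqref{eq:Sigma} is nonnegative.

For $C\subseteq B$ define $x_C\ge0$ by $x_C^2=M^{-|C|}\sum_\phi\|F_\emptyset[\phi]\|^2$, where $\phi$ runs over the assignments of $C$. Put $\eta=66t^2\sqrt{N/M}$, so that $\eta\le\frac1{3t}$. The sum in Lemma~\ref{lem:key} has at most $N^{|T|}$ terms, and each assignment of $C\cup T$ extends exactly one assignment of $C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\sum_\phi\|F_T[\phi]\|^2\le\eta^{2|T|}M^{|C|+2|T|}\,x_{C\cup T}^2 .
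\end{equation}

The coefficient in~\eqref{eq:Sigma} is a product of $|B|-|C|-|T_1|-|T_2|$ integers between $M-2t$ and $M$. Since $(1-2t/M)^t\ge\frac12$, the terms with $T_1=T_2=\emptyset$ contribute at least $\frac12M^{|B|}\sum_Cx_C^2$. By~\eqref{eq:CS}, the term of any other triple $(C,T_1,T_2)$ has absolute value at most
\[
M^{|B|}\,\eta^{|T_1|+|T_2|}\,x_{C\cup T_1}\,x_{C\cup T_2}.
\]
These triples correspond bijectively to the ordered pairs of distinct sets $C_1=C\cup T_1$ and $C_2=C\cup T_2$. Using $2x_{C_1}x_{C_2}\le x_{C_1}^2+x_{C_2}^2$, we get
\[
M^{-|B|}\,\Sigma\ \ge\ \frac12\sum_Cx_C^2-\sum_{C_1\ne C_2}\eta^{|C_1\triangle C_2|}x_{C_1}x_{C_2}\ \ge\ \Big(\frac32-(1+\eta)^{|B|}\Big)\sum_Cx_C^2 .
\]
This is nonnegative because $(1+\eta)^{|B|}\le e^{1/3}<\frac32$.
\end{proof}

\subsection{Consequences}

The Kneser graph $K(v,d)$, $v\ge2d$, has the $d$-subsets of $[v]$ as vertices, and two of them are adjacent if they are disjoint. Its fractional chromatic number is $v/d$, and its chromatic number is $v-2d+2$ by Lov\'asz's theorem~\cite{Lov}.

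\begin{corollary}\label{cor:kneser}
We have $\Psi_t(K(v,d))\le10^7t^8\lceil v/d\rceil$. In particular, level $\Omega(d^{1/8})$ is needed to certify the chromatic number of $K(3d,d)$, or any fixed fraction of it.
\end{corollary}

The Mycielski construction increases $\chi$ by one and replaces $\chi_f$ by $\chi_f+1/\chi_f$, see~\cite{LPU}. Starting from an edge, $\chi_f^2$ therefore grows by at most $\frac94$ in each step.

\begin{corollary}
If $G$ is the Mycielski graph with chromatic number $s$, then $\Psi_t(G)=O(t^8\sqrt s)$.
\end{corollary}

For a vertex-transitive graph, averaging over the automorphisms gives $\psi_t(G)=n/\las^t_1(G)$. Hence the stable set bound predicts when the M$k$CS bound becomes trivial.

\begin{corollary}
Let $G$ be vertex-transitive. Then $\las^t_k(G)<n$ for $k<n/\las^t_1(G)$, and $\las^t_k(G)=n$ for $k\ge10^7t^8\lceil n/\las^t_1(G)\rceil$.
\end{corollary}

\section{The dependence on the level}\label{sec:lower}

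In this section we show that the factor in Theorem~\ref{thm:main} must be polynomial in $t$.

Let $s\ge1$ and $m=\binom{s+2}2$. The vertices of the graph $U_s$ are the pairs $(x,T)$ with $x\in[m]$, $T\subseteq[m]\setminus\{x\}$ and $|T|\le s$. We call $x$ the \emph{head} of $(x,T)$. Two vertices $(x,T)$ and $(x',T')$ are adjacent if $x\in T'$ or $x'\in T$. Graphs of this type appear in the study of the directed local chromatic number~\cite{KPS}. Their colorings correspond to cover-free families, and the proof below carries out Bassalygo's counting argument for such families (see~\cite{DR}) inside the relaxation.

\begin{theorem}\label{thm:lower}
For $t=3m$ we have $\Psi_t(U_s)=m\ge\frac17\sqrt t\,\chi_f(U_s)$.
\end{theorem}
\begin{proof}
Let $R\subseteq[m]$ contain each element independently with probability $\frac1{s+1}$. The vertices $(x,T)$ with $x\in R$ and $T\cap R=\emptyset$ form a stable set, which contains each vertex with probability at least $\frac1{e(s+1)}$. Hence $m/\chi_f(U_s)\ge\frac{s+2}{2e}\ge\frac17\sqrt t$. Coloring each vertex by its head shows that $\Psi_t(U_s)\le m$.

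Suppose that $L$ is a complete level-$t$ solution with $k<m$ colors. Call color $r$ \emph{available} at vertex $i$ if $L(X_{ir})>0$. To \emph{fix} $r$ at $i$ is to replace $L$ by the functional $L'$ of Lemma~\ref{lem:basic}(c). Fixing preserves completeness, so every vertex always has an available color. Unavailable colors stay unavailable, and $r$ becomes unavailable at all neighbors of $i$. Let $P_r$ be the set of heads of the vertices at which $r$ has been fixed so far. Then
\begin{equation}\label{eq:block}
r\text{ is unavailable at }(x,T)\text{ whenever }T\cap P_r\ne\emptyset .
\end{equation}

In the first phase, as long as some color $r$ with $|P_r|\le1$ is available at a vertex whose head is outside $P_r$, we fix it there. This takes at most $2k$ steps. Call $r$ \emph{shared} if now $|P_r|=2$, and let $k'$ be the number of shared colors. Every other color is available for at most one head. Let $Q$ be the set of heads for which only shared colors are available. Then $|Q|\ge m-(k-k')>k'$.

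The second phase has rounds $a=0,1,\dots,s$. In round $a$, choose a new element $x_a\in Q$ and put $T=\{x_0,\dots,x_{a-1}\}$. Then repeat the following $s+1-a$ times: fix an available color $r$ at $(x_a,T)$, and add an element of $P_r\setminus\{x_a\}$ to $T$. Such an element exists because $r$ is shared. Also, $|T|\le s$ whenever a color is fixed. By~\eqref{eq:block}, all colors fixed in this phase are distinct. In particular, round $0$ shows that $|Q|>k'\ge s+1$, so $x_1,\dots,x_s$ exist.

The two phases take at most $2k+m\le t-2$ steps, so Lemma~\ref{lem:basic}(c) applies throughout. The second phase produces $(s+1)+s+\dots+1=m$ distinct colors, which contradicts $k<m$.
\end{proof}

\section{Graphs with large odd girth}\label{sec:girth}

In this section we show that three colors suffice, at a level that grows with the odd girth. The proof is a reduction from the fact that a complete graph of odd order has no perfect matching. Aisenberg, Bonet and Buss~\cite{ABB} gave a reduction from this parity principle to the two-dimensional Tucker lemma. We use the following theorem of Grigoriev~\cite{Gri}; an explicit functional is given by Potechin~\cite{Pot}.

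\begin{theorem}[\cite{Gri,Pot}]\label{thm:parity}
There is a constant $c_0>0$ with the following property. For every odd $M$ and every integer $1\le s\le c_0M$, there is a linear functional $L_0$ on the polynomials of degree at most $2s$ in variables $y_{ab}=y_{ba}$, where $a,b\in[M]$ and $a\ne b$, such that $L_0(1)=1$, $L_0$ is nonnegative on squares, and $L_0$ vanishes on the multiples of $y_{ab}^2-y_{ab}$ and of $\sum_{b\ne a}y_{ab}-1$.
\end{theorem}

The relations imply $\sum_{b\ne b'}L_0\big((y_{ab}y_{ab'})^2\big)=0$ when $s\ge2$. By the Cauchy--Schwarz inequality, $L_0(y_{ab}y_{ab'}f)=0$ for $b\ne b'$ and $\deg f\le s$.

We also need many approximate $2$-colorings that fail in different places. They are obtained from the exponential shifts of Miller, Peng and Xu~\cite{MPX}.

\begin{lemma}\label{lem:shift}
Let $G$ be a non-bipartite graph with odd girth $g$. Let $\ell=\lceil4\ln n\rceil$ and $1\le M\le g/(120\ell)$. There are functions $f_1,\dots,f_M:V\to[-1,1]$ such that
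\begin{itemize}
\item[(a)] for every vertex $i$, the set $I_i=\{a:|f_a(i)|<1\}$ has at most $\ell$ elements;
\item[(b)] for every edge $\{i,j\}$, we have $\sum_a|f_a(i)+f_a(j)|\le\frac23$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $d_0(z,i)$ be the minimum of $g$ and the lengths of the even walks from vertex $z$ to vertex $i$. Define $d_1$ in the same way with odd walks, and let $d=\min\{d_0,d_1\}$. Then $d_0+d_1\ge g$, and $|d_0(z,i)-d_1(z,j)|\le1$ for every edge $\{i,j\}$. Choose independent exponential variables $\delta_z$, $z\in V$, with rate $\lambda=4\ell/g$, and put
\[
F(i)=\max_z\big(\delta_z-d_0(z,i)\big)-\max_z\big(\delta_z-d_1(z,i)\big).
\]
Then $|F(i)+F(j)|\le2$ for every edge.

Call $i$ \emph{critical} if the two largest of the numbers $\delta_z-d(z,i)$ differ by at most $4\ell$. Since the exponential distribution is memoryless, this has probability at most $1-e^{-4\lambda\ell}\le4\lambda\ell$. Suppose that all $\delta_z$ are at most $g/4$. The largest of the above numbers is at least $\delta_i\ge0$, so it belongs to a vertex $z$ with $d(z,i)\le g/4$. For this vertex $|d_0(z,i)-d_1(z,i)|\ge g/2\ge4\ell$. Hence $|F(i)|\ge4\ell$ unless $i$ is critical.

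Take $M$ independent copies $F_1,\dots,F_M$. A given shift exceeds $g/4$ with probability $e^{-\ell}$. A given vertex is critical in at least $\ell$ copies with probability at most
\[
\binom M\ell(4\lambda\ell)^\ell\le(4e\lambda M)^\ell\le e^{-\ell}.
\]
Since $M\le n$ and $e^{-\ell}\le n^{-4}$, there is an outcome in which none of these events occurs. Let $f_a$ be $F_a/(3\ell)$ truncated to $[-1,1]$. If $i$ is not critical in copy $a$, then $f_a(i)=\pm1$ and $f_a(j)=-f_a(i)$ for all neighbors $j$. Each of the other copies contributes at most $\frac2{3\ell}$ to the sum in (b).
\end{proof}

\begin{theorem}\label{thm:girth}
There is an absolute constant $c>0$ such that every graph $G$ with $n$ vertices and odd girth $g$ satisfies $\las^t_3(G)=n$ for all $1\le t\le cg/\ln^2n$.
\end{theorem}
\begin{proof}
We may assume that $G$ is not bipartite. Let $M$ be the largest odd integer with $M\le g/(120\ell)$. If $c$ is small enough, then $2\ell t\le c_0M$. Take $f_1,\dots,f_M$ from Lemma~\ref{lem:shift}, and $L_0$ from Theorem~\ref{thm:parity} with $s=2\ell t$.

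For a vertex $i$ and a matching $P$ on $[M]$ that covers $I_i$, define a point of the complex unit circle by
\[
\zeta(i,P)=\prod_{\{a,b\}\in P}\exp\Big(\frac{\pi\sqrt{-1}}2\big(1-f_a(i)f_b(i)\big)\Big)\prod_{a\text{ not covered by }P}f_a(i).
\]
If $a,b\notin I_i$, the factor of the pair $\{a,b\}$ equals $f_a(i)f_b(i)$. So $\zeta(i,P)$ does not change when $P$ is extended. Divide the circle into three half-open arcs of equal length. The \emph{color} of $(i,P)$ is the index of the arc containing $\zeta(i,P)$.

Let $\{i,j\}\in E$, and let $P$ cover $I_i\cup I_j$. The number of uncovered indices $a$ is odd, and each of them has $f_a(i)=-f_a(j)$ by Lemma~\ref{lem:shift}(b). Moreover,
\[
|f_a(i)f_b(i)-f_a(j)f_b(j)|\le|f_a(i)+f_a(j)|+|f_b(i)+f_b(j)| .
\]
Hence the angle between $\zeta(i,P)$ and $-\zeta(j,P)$ is at most $\frac\pi2\cdot\frac23=\frac\pi3$. It follows that $(i,P)$ and $(j,P)$ have different colors.

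Let $\mathcal M_i$ be the set of matchings that cover $I_i$ and in which every pair meets $I_i$. Write $y_P=\prod_{\{a,b\}\in P}y_{ab}$. Let $\xi_{ir}$ be the sum of $y_P$ over all $P\in\mathcal M_i$ for which $(i,P)$ has color $r$. Then $\deg\xi_{ir}\le\ell$. We compute modulo the relations of Theorem~\ref{thm:parity} and the monomials $y_{ab}y_{ab'}$, in degree at most $2\ell$. First,
\[
\sum_r\xi_{ir}\equiv\prod_{a\in I_i}\sum_{b\ne a}y_{ab}\equiv1 .
\]
Next, the union of two distinct members of $\mathcal M_i$ is not a matching. So $\xi_{ir}^2\equiv\xi_{ir}$, and $\xi_{ir}\xi_{il}\equiv0$ for $r\ne l$. Finally, let $\{i,j\}\in E$, $P\in\mathcal M_i$ and $P'\in\mathcal M_j$. Either $P\cup P'$ is not a matching, or $(i,P)$ and $(j,P')$ have different colors by the previous paragraph. So $\xi_{ir}\xi_{jr}\equiv0$. Therefore $L(f)=L_0(f(\xi))$ is a complete level-$t$ solution with three colors.
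\end{proof}

We apply the theorem to two families with chromatic number $s+2$. The generalized Mycielski graph $G_{h,s}$ is obtained from an edge by applying the Mycielski construction with $h\ge2$ layers $s$ times. It has at most $3h^s$ vertices and odd girth $2h+1$, and its chromatic number was determined by Stiebitz, see~\cite{MS}. The benchmark graph 1-Insertions\_4 corresponds to $h=s=3$. The Schrijver graph $S_{d,s}$ is the subgraph of $K(2d+s,d)$ induced by the sets with no two cyclically consecutive elements~\cite{Sch}. It has between $\binom{d+s}s$ and $2\binom{d+s}s$ vertices, and its odd girth exceeds $2d/s$.

\begin{corollary}
The following statements hold.
\begin{itemize}
\item[(a)] For every $s\ge2$ there is a constant $c_s>0$ such that the $(s+2)$-chromatic graphs $G_{h,s}$ and $S_{d,s}$ satisfy $\Psi_t\le3$ for all $t\le c_sn^{1/s}/\ln^2n$.
\item[(b)] Let $A$ be a fixed positive integer and $d=s^{A+4}$. As $s\to\infty$, the graphs $S_{d,s}$ have chromatic number $\Omega(\log n/\log\log n)$ and satisfy $\Psi_t\le3$ for all $t\le(\ln n)^A$.
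\end{itemize}
\end{corollary}
\begin{proof}
In (a) we have $g=\Omega(n^{1/s})$. In (b) we have $\ln n=\Theta(s\log s)$ and $g\ge s^{A+3}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:girth} is optimal up to the factor $\ln^2n$. The graph $G_{h,2}$ consists of a sequence of layers with at most $g=2h+1$ vertices each, and every edge lies within two consecutive layers. A complete level-$2g$ solution gives consistent probability distributions on the colorings of any two consecutive layers. These can be glued into a coloring of the whole graph, so $\Psi_{2g}(G_{h,2})=4$.
\end{remark}

\section{Conclusion}\label{sec:concl}

This paper determines how well the Lasserre hierarchy for the M$k$CS problem bounds the chromatic number. At level $t$, modeling all color classes improves on modeling one of them by a factor of at most $O(t^8)$, and on some graphs by a factor $\Omega(\sqrt t)$. On graphs with large odd girth, low levels cannot rule out even three colors. The constants in these results are large, so they describe the asymptotic behavior of the relaxations and not their values on benchmark instances.

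Two questions remain open. The first is the correct exponent of $t$ in Theorem~\ref{thm:main}, which lies between $\frac12$ and $8$. The second concerns the Kneser graphs $K(2d+s,d)$ with fixed $s\ge2$ and fixed $t$. Their odd girth is only logarithmic in the number of vertices, so Theorem~\ref{thm:girth} does not apply. We do not know whether $\Psi_t$ equals three on these graphs for all large $d$.

\end{document}
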